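# A Short Proof of the Forecast Error Bound for Random Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boot and Nibbering (2017) bound the asymptotic mean squared forecast error of an average of regressions on random subspaces, for weakly dependent data. We give a short, self-contained proof of this bound. The averaged estimator is governed by a single matrix, and the bound follows by completing a square. Dependence is handled by one covariance inequality for bounded variables. The proof needs no central limit theorem, no asymptotic independence lemma and no mixing rate. A symmetry argument then gives the explicit bound for random projections.

Keywords: forecast combination, random subspace, strong mixing
JEL codes: C22, C53, C55

## 1 Introduction

A forecaster with many weak predictors can reduce estimation noise by averaging over small regressions. The regressors may be subsets of the predictors, as in Elliott et al. (2013), or random linear combinations, as in Maillard and Munos (2009). The main theorem of Boot and Nibbering (2017), henceforth BN, covers both choices. It bounds the asymptotic mean squared forecast error (MSFE) for strong mixing data. We refer throughout to the August 2017 version of their paper, which was later published as Boot and Nibbering (2019).

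For fixed regressors, Kabán (2014) bounds the in-sample error by comparing the least squares fit with a trial vector, and Thanei et al. (2017) optimize over this vector. These results do not cover forecasts from dependent data. The only proof we know for that case is BN's. They show that the last predictor is asymptotically independent of the estimation error, pass to a single subspace, and insert a data-dependent trial vector in the residual sum of squares. They then obtain a chi-squared limit from a central limit theorem for mixing sequences, and minimize over the trial vector.

We average over the subspaces first. Up to a negligible term, the estimation error is then a fixed affine function of the normalized score. Its mean square depends only on the first two moments of the score, so no limit distribution is needed. Moreover, the squared forecast error is bilinear in the outer products of the predictor and of the estimation error. A covariance bound therefore suffices to separate the two.

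Several ingredients are borrowed. The averaged matrix appears in Marzetta et al. (2011), Thanei et al. (2017), Slawski (2017) and BN's Appendix A.8. Our lower bound on it is a case of the matrix Cauchy–Schwarz inequality (Tripathi, 1999) and is the matrix form of the trial vector argument. For coordinate subsets it is Lemma 2 of Qu et al. (2015). The device of deleting the most recent observations is taken from BN. Our contribution is to assemble these into a proof that dispenses with the distribution theory.

Section 2 describes the forecasts. Section 3 states the results and compares the proofs, and Section 4 closes the main text. All proofs are in Appendix A.

## 2 Methods

The data follow

$$y_{t+1}=w_t'\beta_w+x_t'\beta_x+\varepsilon_{t+1},\qquad t=0,\dots,T. \tag{1}$$

The $p_w$ predictors in $w_t$ enter every regression, while the $p_x$ predictors in $x_t$ are subject to dimension reduction. Write $z_t=(w_t',x_t')'$, $\beta=(\beta_w',\beta_x')'$ and $p=p_w+p_x$, with all dimensions fixed. Stack $Z=(z_0,\dots,z_{T-1})'$, $y=(y_1,\dots,y_T)'$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$.

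### 2.1 Random subspace methods

Let $R$ be a random $p_x\times k$ matrix, independent of the data, with $1\le k<p_x$. In random subset regression, its columns are $k$ coordinate vectors drawn uniformly without replacement. In random projection regression, its entries are independent standard normal variables. The main theorem is not restricted to these two cases.

### 2.2 Averaged forecasts

With $\mathrm E_R$ the expectation over $R$, define

$$S_R=\begin{pmatrix}I_{p_w}&O\\O&R\end{pmatrix},\qquad \hat\beta_R=(S_R'Z'ZS_R)^{+}S_R'Z'y,\qquad \hat y_{T+1}=z_T'\mathrm E_R[S_R\hat\beta_R]. \tag{2}$$

The Moore–Penrose inverse allows $R$ to have deficient rank. The normalized estimation error is

$$d_T=\sqrt T\big(\mathrm E_R[S_R\hat\beta_R]-\beta\big). \tag{3}$$

Leaving out the unforecastable term $\varepsilon_{T+1}$, as BN do, the normalized forecast error is $\sqrt T(\hat y_{T+1}-z_T'\beta)=z_T'd_T$. The event that $Z'Z$ is singular has vanishing probability by Lemma 2 below, and $d_T$ may be set to zero there.

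## 3 Theoretical results

We keep BN's assumptions and their numbering. For some $r>2$, $\delta>0$ and $\Delta<\infty$, and for all $t$ and $i$:

**A1** *The sequence $(z_t',\varepsilon_{t+1})$ is strong mixing of size $-r/(r-2)$.*

**A2** $\mathrm E[\varepsilon_{t+1}\mid z_{ti}]=0$.

**A3** $\mathrm E[\varepsilon_{t+1}^2\mid z_{ti}]=\sigma^2$.

**A4** $\mathrm E|z_{ti}\varepsilon_{t+1}|^r\le\Delta$.

**A5** *$\mathrm E[z_tz_t']=\Sigma_z$ is positive definite, with lower right block $\Sigma_x=\mathrm E[x_tx_t']$.*

**A6** *$V_T=\mathrm{Var}(\xi_T)$ is uniformly positive definite, where $\xi_T=Z'\varepsilon/\sqrt T$.*

**A7** $\mathrm E|z_{ti}|^{r+2\delta}\le\Delta$.

**A8** *$\beta_x=\beta_{x,0}/\sqrt T$ for a fixed vector $\beta_{x,0}$.*

The mixing coefficient $\alpha(m)$ is the supremum of $|P(A\cap C)-P(A)P(C)|$ over all $n$, all events $A$ determined by the terms with $t\le n$, and all events $C$ determined by those with $t\ge n+m$. From A1 we use only that $\alpha(m)\to0$.

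BN's theorem also rests on their equation (12), which their proof uses in the form $\xi_T\xrightarrow{(d)}N(0,\sigma^2\Sigma_z)$. We retain only its variance,

$$V_T\to\sigma^2\Sigma_z. \tag{4}$$

Under A1–A7 the two statements are equivalent, so (4) does not narrow BN's setting. BN present their statement as a consequence of A1–A7, but those assumptions allow serially correlated errors, for which the bound can fail. We therefore state (4) explicitly. Appendix A.5 gives the equivalence and a counterexample. If $\mathrm E[\varepsilon_{t+1}\mid z_t,\varepsilon_t,z_{t-1},\dots]=0$ and $\mathrm E[\varepsilon_{t+1}^2\mid z_t]=\sigma^2$, then $V_T=\sigma^2\Sigma_z$ exactly.

### 3.1 MSFE bound for the averaged forecast

BN's criterion, their equation (14), takes the limit in $T$ before the expectation over the sample. To avoid presupposing that the limit exists, we use the trimmed asymptotic mean, as in Hansen (2016). For $Y_T\ge0$, let

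$$\mathrm{AE}[Y_T]=\lim_{c\to\infty}\limsup_{T\to\infty}\mathrm E[\min(Y_T,c)]. \tag{5}$$

This equals $\mathrm E[Y]$ whenever $Y_T\xrightarrow{(d)}Y$. Define

$$\rho(k)=\mathrm{AE}[d_T'\Sigma_zd_T],\qquad \rho^*(k)=\mathrm{AE}[(z_T'd_T)^2]. \tag{6}$$

The first is BN's criterion with $z_T$ integrated out while the estimates are held fixed. The second is the MSFE of the realized forecast, in which $z_T$ depends on the estimation sample. We bound both. The proof also covers the case where $z_T$ is integrated out conditionally on the sample.

**Theorem 1 (Boot and Nibbering)** *Suppose that $\mathrm E_R[RR']=\frac{k}{p_x}I_{p_x}$ and that $M=\frac{p_x^2}{k^2}\mathrm E_R[RR'\Sigma_xRR']$ exists. Under A1–A8 and (4), $M$ is positive definite, and both $\rho(k)$ and $\rho^*(k)$ are at most*

$$B(k)=\sigma^2(p_w+k)+\beta_{x,0}'\Sigma_x\beta_{x,0}-\beta_{x,0}'\Sigma_xM^{-1}\Sigma_x\beta_{x,0}. \tag{7}$$

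Appendix A.3 derives the theorem from two lemmas. The first contains all that we need about $R$. Write $A\preceq C$ if $C-A$ is positive semidefinite. For positive definite $G$, put

$$K_R(G)=S_R(S_R'GS_R)^+S_R',\qquad K(G)=\mathrm E_R[K_R(G)],\qquad K=K(\Sigma_z). \tag{8}$$

**Lemma 1** *For $R$ as in Theorem 1, the map $G\mapsto K(G)$ is continuous, $M$ is positive definite, and*

$$\operatorname{tr}(K\Sigma_z)\le p_w+k,\qquad K\Sigma_zK\preceq K,\qquad N:=\begin{pmatrix}O&O\\O&M^{-1}\end{pmatrix}\preceq K. \tag{9}$$

See Appendix A.1 for the proof.

The second lemma contains all that we need about dependence. It consists of the covariance inequality of Ibragimov (1962) and the weak law of large numbers that follows from it.

**Lemma 2** *(i) If $|U|,|W|\le a$, where $U$ is determined by the terms with $t\le n$ and $W$ by those with $t\ge n+m$, then $|\mathrm{Cov}(U,W)|\le4a^2\alpha(m)$. (ii) Under A1, A5 and A7, $G_T=Z'Z/T$ converges in probability to $\Sigma_z$.*

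Both parts are classical. We prove them in Appendix A.2 so that the argument quotes no limit theorem for dependent data.

#### 3.1.1 Random subset regression

Let $D_{\Sigma_x}$ be the diagonal part of $\Sigma_x$.

**Corollary 1** *For random subset regression, the bound (7) holds with*

$$M=\frac{p_x}{k}\big(u\Sigma_x+(1-u)D_{\Sigma_x}\big),\qquad u=\frac{k-1}{p_x-1}.$$

#### 3.1.2 Random projection regression

**Corollary 2** *For random projection regression, the bound (7) holds with*

$$M=\frac{p_x}{k}\Big(u\Sigma_x+(1-u)\frac{\operatorname{tr}(\Sigma_x)}{p_x}I_{p_x}\Big),\qquad u=\frac{p_x(k+1)-2}{(p_x+2)(p_x-1)}.$$

These are BN's Corollaries 1 and 2, and Appendix A.4 proves them. For the second, BN compute the mixed fourth moments of a random orthonormal frame. Marzetta et al. (2011, equation (5)) give the complex analogue of the resulting formula. We use a standard invariance argument, which leaves two constants to be determined.

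### 3.2 Comparison between the proofs

Table 1 shows what becomes of each step in the earlier argument.

Table 1: Steps in the two proofs

| Task | Boot and Nibbering (2017) | This paper |
|---|---|---|
| Variance term | Mixing central limit theorem and chi-squared limit | A trace |
| Splitting bias from variance | Residual sum of squares with a data-dependent trial vector | One completed square |
| Bias term | Minimization over trial vectors | One matrix square |
| Dependence of $z_T$ on the sample | Independence lemma, by a maximal bound for both the score and the Gram matrix | One covariance bound |
| Averaging over $R$ | Jensen's inequality and an exchange of $\mathrm E_R$ with the limit | Continuity of $K(\cdot)$ |

The third row is a reformulation, and with fixed regressors our algebra is about as long as that of Thanei et al. (2017). The main savings are in the first and fourth rows, which carry the bound over to forecasts from dependent data. They also weaken the requirements: given (4), the proof uses neither A3, nor A6, nor the rate in A1.

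## 4 Conclusion

The MSFE bound for random subspace methods is a statement about second moments. Three inequalities for one averaged matrix give the variance and bias terms, and a covariance inequality transfers the result to the realized forecast. Asymptotic normality plays no role in the argument.

## A Proofs

### A.1 Proof of Lemma 1

The matrix $G^{1/2}K_R(G)G^{1/2}$ is the orthogonal projection onto the column space of $G^{1/2}S_R$. Hence $O\preceq K_R(G)\preceq G^{-1}$, and $K_R(G)$ is unchanged if $S_R$ is replaced by a basis of its column space. With such a basis the inverse in (8) is an ordinary one, so $K_R(\cdot)$ is continuous. By dominated convergence, so is $K(\cdot)$.

If $v'Mv=0$, then $RR'v=0$ almost surely, and taking expectations gives $v=0$. Thus $M$ is positive definite.

For $K_R=K_R(\Sigma_z)$, the projection property gives

$$\operatorname{tr}(K_R\Sigma_z)=\operatorname{rank}(S_R),\qquad K_R\Sigma_zK_R=K_R,\qquad K_R\Sigma_zS_R=S_R.$$

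The first identity yields the trace bound. Next, let $L_R=\operatorname{diag}\big(O,\frac{p_x}{k}RR'M^{-1}\big)$. Its columns lie in the column space of $S_R$, so $K_R\Sigma_zL_R=L_R$. The moment conditions on $R$ give $\mathrm E_R[L_R]=\mathrm E_R[L_R'\Sigma_zL_R]=N$. Expanding two squares proves the remaining inequalities:

$$\begin{aligned}O&\preceq\mathrm E_R[(K_R-K)'\Sigma_z(K_R-K)]=K-K\Sigma_zK,\\ O&\preceq\mathrm E_R[(K_R-L_R)'\Sigma_z(K_R-L_R)]=K-N.\qquad\blacksquare\end{aligned}$$

### A.2 Proof of Lemma 2

(i) Writing $U=-a+\int_{-a}^a1\{U>s\}\,ds$, and likewise for $W$, gives Hoeffding's identity

$$\mathrm{Cov}(U,W)=\int_{-a}^a\int_{-a}^a\mathrm{Cov}\big(1\{U>s\},1\{W>v\}\big)\,ds\,dv.$$

The integrand is at most $\alpha(m)$ in absolute value.

(ii) Fix $h$, and split $G_T=T^{-1}\sum_tz_tz_t'$ into the terms with $\|z_t\|\le h$ and the rest. By (i), each entry of the first part has variance at most $h^4T^{-1}\big(1+8\sum_{m=1}^{T}\alpha(m)\big)$, which tends to zero. By A7, the second part has expected norm at most $Ch^{2-r}$, with $C$ independent of $h$ and $T$. Since $\mathrm E[G_T]=\Sigma_z$, we get $\limsup_T\mathrm E\|G_T-\Sigma_z\|\le2Ch^{2-r}$. Now let $h\to\infty$. ∎

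### A.3 Proof of Theorem 1

For nonnegative variables, $\min(Y_T,c)\le\tilde Y_T+\min(|Y_T-\tilde Y_T|,c)$. Therefore

$$Y_T=\tilde Y_T+o_p(1)\quad\text{implies}\quad\mathrm{AE}[Y_T]\le\limsup_T\mathrm E[\tilde Y_T]. \tag{10}$$

**Bound on $\rho(k)$.** Let $b=(0',\beta_{x,0}')'$. When $G_T$ is invertible, $S_R\hat\beta_R=K_R(G_T)(G_T\beta+\xi_T/\sqrt T)$. The matrix $K_R(G_T)G_T$ fixes $(\beta_w',0')'$, because this vector lies in the column space of $S_R$. Averaging over $R$ gives

$$d_T=K(G_T)(\xi_T+G_Tb)-b=\ell_T+o_p(1),\qquad \ell_T:=K\xi_T+K\Sigma_zb-b. \tag{11}$$

The second equality uses Lemma 2(ii), the continuity of $K(\cdot)$, and the fact that $\xi_T$ has mean zero and bounded variance by A2 and (4).

Put $s_T=\xi_T+\Sigma_zb$, so that $\ell_T=Ks_T-b$. Since $K\Sigma_zK\preceq K$,

$$\ell_T'\Sigma_z\ell_T\le s_T'Ks_T-2b'\Sigma_zKs_T+b'\Sigma_zb=\xi_T'K\xi_T+b'\Sigma_zb-b'\Sigma_zK\Sigma_zb. \tag{12}$$

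The three terms on the right correspond to those in (7). Indeed, $b'\Sigma_zb=\beta_{x,0}'\Sigma_x\beta_{x,0}$, while (4) and (9) give

$$\begin{aligned}\mathrm E[\xi_T'K\xi_T]&=\operatorname{tr}(KV_T)\to\sigma^2\operatorname{tr}(K\Sigma_z)\le\sigma^2(p_w+k),\\ b'\Sigma_zK\Sigma_zb&\ge b'\Sigma_zN\Sigma_zb=\beta_{x,0}'\Sigma_xM^{-1}\Sigma_x\beta_{x,0}.\end{aligned}$$

Hence $\mathrm E[\ell_T'\Sigma_z\ell_T]\le B(k)+o(1)$. By (10) and (11), $\rho(k)\le B(k)$.

**Bound on $\rho^*(k)$.** Take $m=\lfloor T^{1/4}\rfloor$, and let $h\to\infty$ so slowly that $h^4\alpha(m)\to0$. Obtain $\bar\ell_T$ from $\ell_T$ by deleting the last $m$ terms of $\xi_T=T^{-1/2}\sum_{t<T}z_t\varepsilon_{t+1}$. By A4 and the triangle inequality, $\ell_T-\bar\ell_T$ has $L^2$ norm $O(m/\sqrt T)=o(1)$. Set

$$\tilde z=z_T1\{\|z_T\|\le h\},\qquad\tilde d=\bar\ell_T1\{\|\bar\ell_T\|\le h\}.$$

Both $z_T$ and $\bar\ell_T$ are bounded in $L^2$, so neither is truncated with probability tending to one. Thus $(z_T'd_T)^2=(\tilde z'\tilde d)^2+o_p(1)$.

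The vectors $\tilde z$ and $\tilde d$ are determined by terms more than $m$ periods apart. Lemma 2(i) with $a=h^2$ gives

$$\begin{aligned}\mathrm E[(\tilde z'\tilde d)^2]=\sum_{i,j}\mathrm E[\tilde z_i\tilde z_j\,\tilde d_i\tilde d_j]&\le\operatorname{tr}\big(\mathrm E[\tilde z\tilde z']\,\mathrm E[\tilde d\tilde d']\big)+4p^2h^4\alpha(m)\\&\le\mathrm E[\bar\ell_T'\Sigma_z\bar\ell_T]+o(1)\le B(k)+o(1).\end{aligned} \tag{13}$$

The second inequality holds because $\tilde z\tilde z'\preceq z_Tz_T'$ and $\tilde d\tilde d'\preceq\bar\ell_T\bar\ell_T'$. By (10), $\rho^*(k)\le B(k)$. ∎

**Conditional version.** Let $\mathcal F_T$ be generated by the terms with $t<T$. The matrix $\mathrm E[z_Tz_T'\mid\mathcal F_T]$ is $O_p(1)$ by A5, and it differs from $\mathrm E[\tilde z\tilde z'\mid\mathcal F_T]$ by $o_p(1)$ by A7. As $d_T$ and $\tilde d$ are $\mathcal F_T$-measurable,

$$\mathrm E[(z_T'd_T)^2\mid\mathcal F_T]=\mathrm E[(\tilde z'\tilde d)^2\mid\mathcal F_T]+o_p(1).$$

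By (10) and (13), the asymptotic mean of the left side is also at most $B(k)$.

### A.4 Proof of Corollaries 1 and 2

**Random subsets.** The matrix $RR'$ is diagonal and indicates which predictors are selected. A given predictor is selected with probability $k/p_x$, and a given pair with probability $uk/p_x$. Hence $\mathrm E_R[RR']=\frac{k}{p_x}I_{p_x}$ and $\mathrm E_R[RR'\Sigma_xRR']=\frac{k}{p_x}\big(u\Sigma_x+(1-u)D_{\Sigma_x}\big)$. ∎

**Random projections.** By Appendix A.1, the forecast depends on $R$ only through its column space. Following BN, we may therefore apply Theorem 1 to $Q=R(R'R)^{-1/2}$. The rank $k$ projection $\Pi=QQ'$ has the same distribution as $H\Pi H'$ for every orthogonal $H$. So $\mathrm E[\Pi]$ is a multiple of the identity, and its trace shows that it equals $\frac{k}{p_x}I_{p_x}$.

For a unit vector $e$, let $F(e)=\mathrm E[\Pi ee'\Pi]$, so that $F(He)=HF(e)H'$. The symmetric matrix $F(e)$ commutes with every orthogonal matrix that fixes $e$. It therefore has the form $a\,ee'+cI_{p_x}$, and the same relation shows that $a$ and $c$ do not depend on $e$. Summing over a spectral decomposition gives, for every symmetric $A$,

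$$\mathrm E[\Pi A\Pi]=aA+c\operatorname{tr}(A)I_{p_x}.$$

Taking $A=I_{p_x}$ yields $a+cp_x=k/p_x$.

For a second equation, let $g\sim N(0,I_{p_x})$ be independent of $\Pi$. Given $\Pi$, the variable $g'\Pi g$ is $\chi^2(k)$. Given $g$, its second moment is $(a+c)\|g\|^4$. Hence $k(k+2)=(a+c)p_x(p_x+2)$.

The two equations give $a=uk/p_x$ and $c=(1-u)k/p_x^2$, with $u$ as in Corollary 2. Taking $A=\Sigma_x$ gives the stated $M$. ∎

### A.5 The variance condition

This section relates (4) to BN's hypotheses. It is not used in the proof of Theorem 1.

**Equivalence.** White (2001, Theorem 5.20) gives the following result. Let $X_t$ be scalar, centered and strong mixing of size $-r/(r-2)$, with uniformly bounded $r$-th absolute moments for some $r>2$. If $v_T=\mathrm{Var}(T^{-1/2}\sum_{t<T}X_t)$ is bounded away from zero for large $T$, then $(Tv_T)^{-1/2}\sum_{t<T}X_t\xrightarrow{(d)}N(0,1)$.

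Under A1–A7, it follows that $v'\xi_T/(v'V_Tv)^{1/2}\xrightarrow{(d)}N(0,1)$ for every $v\ne0$. Thus $v'\xi_T\xrightarrow{(d)}N(0,\sigma^2v'\Sigma_zv)$ if and only if $v'V_Tv\to\sigma^2v'\Sigma_zv$. By the Cramér–Wold device, $\xi_T\xrightarrow{(d)}N(0,\sigma^2\Sigma_z)$ is equivalent to (4).

**The condition cannot be dropped.** Take $w_t=1$, $\beta=0$, independent $x_t\sim N(0,I_2)$, and $\varepsilon_{t+1}=(\eta_{t+1}+\eta_t)/\sqrt2$. Here the $\eta_t$ are independent standard normal variables, independent of the $x_t$. Then A1–A8 hold with $\sigma^2=1$ and $\Sigma_z=I_3$, but $\xi_T\xrightarrow{(d)}N(0,\operatorname{diag}(2,1,1))$.

For random subsets with $k=1$, we have $K=\operatorname{diag}(1,\frac12,\frac12)$. Equation (11) still applies, since it needs only that $V_T$ is bounded. It gives $\rho(1)=2+\frac14+\frac14=\frac52$, and $\rho^*(1)$ takes the same value because $z_T$ is independent of the sample. Both exceed $B(1)=2$. ∎
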